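# A Short Proof of Subsequential Convergence of ADMM for Poissonian $L_1/L_2$ Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Chowdhury, Wang, and Lou showed that the alternating direction method of multipliers (ADMM), applied to a box-constrained $L_1/L_2$ model for Poisson data, has a subsequence converging to a stationary point. Their theorem assumes that the auxiliary variable in the denominator has norm at least some $\epsilon>0$ and that the penalty parameter is large relative to $\epsilon$. Under these two conditions, we give a short, self-contained proof that the iterates are bounded and every accumulation point is stationary. The proof requires no decrease estimate for the nonconvex subproblem, no derivative of the Poisson term, and no subgradient bound. It gives an explicit penalty threshold, allows zero photon counts, and dispenses with the two original assumptions on the degradation operator.

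**Keywords** Image restoration · $L_1/L_2$ minimization · Alternating direction method of multipliers · Poisson noise · Lyapunov function

**Mathematics Subject Classification** 49N45 · 65K10 · 90C26

## 1 Introduction

Images formed by counting photons carry Poisson noise, and the corresponding likelihood yields a data fidelity term of Kullback–Leibler type [1]. This term is convex, but its gradient is not globally Lipschitz. To restore piecewise constant images, it can be paired with the ratio of the $L_1$ and $L_2$ norms of the image gradient, a regularizer that is neither convex nor coercive.

Rahimi et al. [2] introduced this regularizer. Wang et al. [3] proposed splitting off its denominator and analyzed the resulting ADMM for least-squares data, and equality-constrained data were treated in [4]. Chowdhury, Wang, and Lou [5] extended the scheme to Poisson data. Their main result [5, Theorem 1] is subsequential convergence to a stationary point, provided that the denominators stay away from zero, the penalty is large, and the degradation operator satisfies two structural assumptions.

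The analyses in [3–5] follow a pattern common for nonconvex ADMM [6–8]. Each primal step is shown to decrease the augmented Lagrangian by a multiple of its squared length. These two gains offset the increase caused by the dual step, and a subgradient bound then gives stationarity. In [5], the first gain comes from a lower bound on the Hessian of the Poisson term, which requires strictly positive data. The second gain and the dual estimate are quoted from [3].

In this paper, we reprove the theorem, keeping only the conditions on the denominators and the penalty. The main observation is that *no gain is needed from the nonconvex step*. The increment of the auxiliary variable is at most the increment of the image gradient plus two consecutive constraint residuals. Inserting this triangle inequality into the dual estimate gives a contractive recursion for the residual. The quadratic penalty in the convex step then suffices to make a Lyapunov function decrease, namely the augmented Lagrangian with its quadratic term doubled. Finally, one algebraic identity replaces the subgradient bound.

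Several ingredients come from earlier work. The multiplier formula and its Lipschitz estimate are due to [3, Lemma 4.2]. Measuring the gain of the convex step through the image gradient appears in the proof of [4, Lemma 1]. Adding a correction to the augmented Lagrangian is a known device [9], and Lin et al. [10] use a residual-augmented Lyapunov function for separable objectives. Passing to the limit in the inequalities that define the iterates is also standard; Mei et al. [11] derive a quadratic lower bound in this way for a separable model. Our contribution is the residual recursion for this coupled scheme and the shorter argument it permits. Every estimate we use is proved below.

Section 2 fixes notation, and Sect. 3 recalls the model and the algorithm. Section 4 contains the proof, and Sect. 5 concludes.

## 2 Preliminaries

An image with $N$ pixels is a vector $\mathbf u\in\mathcal X:=\mathbb R^N$, and $D:\mathcal X\to\mathcal Y:=\mathbb R^{2N}$ is the periodic forward-difference gradient. We write $\|\cdot\|$ for the Euclidean norm and $\delta_Q$ for the function equal to $0$ on $Q$ and $+\infty$ elsewhere.

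Given a linear operator $A$, data $\mathbf f\ge\mathbf 0$, a weight $\beta>0$, and a box $[t_1,t_2]^N$, set

$$
\Phi(\mathbf u):=\beta\sum_i\big((A\mathbf u)_i-f_i\ln (A\mathbf u)_i\big)+\delta_{[t_1,t_2]^N}(\mathbf u). \tag{1}
$$

As usual, $q-f\ln q$ equals $0$ when $q=f=0$, and $+\infty$ in all other cases with $q\le0$. We assume throughout that $\Phi$ is finite somewhere, since otherwise there is nothing to minimize. We use only that $\Phi$ is **convex, lower semicontinuous, and infinite outside the box**. In particular, it is bounded below.

We denote the limiting subdifferential by $\partial$ [12, Definition 8.3]. If $h(\mathbf z^*)$ is finite, it is immediate from the definition that

$$
h(\mathbf z)\ge h(\mathbf z^*)-c\|\mathbf z-\mathbf z^*\|^2\ \text{ for all }\mathbf z\text{ near }\mathbf z^*
\quad\Longrightarrow\quad \mathbf 0\in\partial h(\mathbf z^*). \tag{2}
$$

Indeed, $\mathbf 0$ is then even a regular (Fréchet) subgradient.

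## 3 Model and Method

The model of [5] minimizes $F(\mathbf u):=\|D\mathbf u\|_1/\|D\mathbf u\|+\Phi(\mathbf u)$. With an auxiliary variable $\mathbf g\in\mathcal Y$ for the denominator, it becomes

$$
\min_{\mathbf u,\mathbf g}\ E(\mathbf u,\mathbf g):=\frac{\|D\mathbf u\|_1}{\|\mathbf g\|}+\Phi(\mathbf u)
\quad\text{subject to}\quad(\mathbf u,\mathbf g)\in\mathcal C:=\{\mathbf g=D\mathbf u\}. \tag{3}
$$

A ratio with zero denominator is taken to be $+\infty$; only points with $\mathbf g\ne\mathbf 0$ will matter. For $\rho>0$, the augmented Lagrangian is

$$
\mathcal L(\mathbf u,\mathbf g;\mathbf t):=E(\mathbf u,\mathbf g)+\rho\langle\mathbf t,D\mathbf u-\mathbf g\rangle+\frac\rho2\|D\mathbf u-\mathbf g\|^2,
$$

and the ADMM iteration [5, Eq. (11)] reads

$$
\begin{cases}
\mathbf u^{(k+1)}\in\arg\min_{\mathbf u}\mathcal L(\mathbf u,\mathbf g^{(k)};\mathbf t^{(k)}),\\
\mathbf g^{(k+1)}\in\arg\min_{\mathbf g}\mathcal L(\mathbf u^{(k+1)},\mathbf g;\mathbf t^{(k)}),\\
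\mathbf t^{(k+1)}=\mathbf t^{(k)}+D\mathbf u^{(k+1)}-\mathbf g^{(k+1)}.
\end{cases} \tag{4}
$$

Any choice among multiple minimizers is allowed.

We call $(\mathbf u^*,\mathbf g^*;\mathbf t^*)$ a *stationary point* of (3) if

$$
\mathbf g^*=D\mathbf u^*,\qquad
\mathbf 0\in\partial\mathcal L(\mathbf u^*,\mathbf g^*;\mathbf t^*),\qquad
\mathbf 0\in\partial(E+\delta_{\mathcal C})(\mathbf u^*,\mathbf g^*). \tag{5}
$$

The first inclusion is the one derived in the proof of [5, Theorem 1]. The statement of that theorem writes $\mathbf 0\in\partial E(\mathbf u^*,\mathbf g^*)$, where the constraint must be understood as part of $E$, as in our second inclusion. Without the constraint, every subgradient of $E$ has $\mathbf g$-component $-\|D\mathbf u^*\|_1\mathbf g^*/\|\mathbf g^*\|^3$, which cannot vanish when $\mathbf g^*=D\mathbf u^*\neq\mathbf 0$.

## 4 Convergence Analysis

The theorem in [5] is stated under three assumptions:

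- (A1) $A$ is entrywise nonnegative and $A\mathbf 1=\mathbf 1$.
- (A2) The null spaces of $A$ and $D$ intersect only at $\mathbf 0$.
- (A3) For some $\epsilon>0$, we have $\|\mathbf g^{(k)}\|\ge\epsilon$ for all $k$.

We use only (A3). For $k\ge1$, the value $\Phi(\mathbf u^{(k)})$ is finite, so $\mathbf u^{(k)}$ lies in the box. Let $M$ be an upper bound for $\|D\mathbf u^{(k)}\|_1$ over $k\ge1$; the choice $M=2N(t_2-t_1)$ always works. Define

$$
\rho_0:=\frac{4\sqrt{2N}}{\epsilon^2}+\frac{8M}{\epsilon^3}. \tag{6}
$$

The proof tracks two scalar sequences, defined for $k\ge1$ by

$$
d_k:=\|D\mathbf u^{(k+1)}-D\mathbf u^{(k)}\|,\qquad
r_k:=\|D\mathbf u^{(k)}-\mathbf g^{(k)}\|=\|\mathbf t^{(k)}-\mathbf t^{(k-1)}\|.
$$

By the triangle inequality,

$$
\|\mathbf g^{(k+1)}-\mathbf g^{(k)}\|\le r_{k+1}+d_k+r_k. \tag{7}
$$

**Lemma 1** (residual recursion) *Suppose that (A3) holds and $\rho\ge\rho_0$. Then, for $k\ge1$,*

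$$
\|\mathbf t^{(k)}\|\le\frac{M}{\rho\epsilon^2}\qquad\text{and}\qquad 3r_{k+1}\le d_k+r_k. \tag{8}
$$

*Proof* Put $a_k:=\|D\mathbf u^{(k)}\|_1\le M$ and $\mathbf y_k:=\mathbf g^{(k)}/\|\mathbf g^{(k)}\|^2$, so that $\|\mathbf y_k\|\le1/\epsilon$. The $\mathbf g$-subproblem is smooth at its minimizer $\mathbf g^{(k)}\neq\mathbf 0$. Setting its gradient to zero and using the $\mathbf t$-update gives

$$
\rho\,\mathbf t^{(k)}=-a_k\frac{\mathbf g^{(k)}}{\|\mathbf g^{(k)}\|^3}=-a_k\,\|\mathbf y_k\|\,\mathbf y_k, \tag{9}
$$

which proves the first bound. Next, we have

$$
|a_{k+1}-a_k|\le\sqrt{2N}\,d_k,\qquad
\|\mathbf y_{k+1}-\mathbf y_k\|=\frac{\|\mathbf g^{(k+1)}-\mathbf g^{(k)}\|}{\|\mathbf g^{(k+1)}\|\,\|\mathbf g^{(k)}\|},
$$

where the equality follows by squaring both sides. Changing the three factors on the right of (9) one at a time, and then applying (7), we obtain

$$
\rho\,r_{k+1}\le\frac{\sqrt{2N}}{\epsilon^2}\,d_k+\frac{2M}{\epsilon^3}\|\mathbf g^{(k+1)}-\mathbf g^{(k)}\|
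\le\frac{\rho_0}{4}\,(r_{k+1}+d_k+r_k).
$$

Since $\rho\ge\rho_0$, the second bound follows. $\square$

**Lemma 2** (descent) *Suppose that (A3) holds and $\rho\ge\rho_0$. Then $V_k:=\mathcal L(\mathbf u^{(k)},\mathbf g^{(k)};\mathbf t^{(k)})+\frac\rho2r_k^2$ satisfies*

$$
V_{k+1}\le V_k-\frac\rho6\,(d_k^2+r_k^2),\qquad k\ge1. \tag{10}
$$

*Proof* The function $\psi:=\mathcal L(\cdot,\mathbf g^{(k)};\mathbf t^{(k)})$ is a convex function plus $\frac\rho2\|D\cdot\|^2$. Evaluating it at $\theta\mathbf u^{(k)}+(1-\theta)\mathbf u^{(k+1)}$, with $0<\theta<1$, gives

$$
\min\psi\le\theta\,\psi(\mathbf u^{(k)})+(1-\theta)\,\psi(\mathbf u^{(k+1)})-\frac\rho2\,\theta(1-\theta)\,d_k^2. \tag{11}
$$

Substitute $\min\psi=\psi(\mathbf u^{(k+1)})$, divide by $\theta$, and let $\theta\to0$. This shows that the $\mathbf u$-step lowers $\mathcal L$ by at least $\frac\rho2d_k^2$. The $\mathbf g$-step, being a minimization, does not raise $\mathcal L$. The $\mathbf t$-step raises it by exactly $\rho r_{k+1}^2$. Hence

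$$
V_{k+1}-V_k\le-\frac\rho2d_k^2+\frac{3\rho}2r_{k+1}^2-\frac\rho2r_k^2.
$$

By (8), $\frac32r_{k+1}^2\le\frac16(d_k+r_k)^2\le\frac13(d_k^2+r_k^2)$, and (10) follows. $\square$

**Theorem 1** *Suppose that (A3) holds and $\rho\ge\rho_0$. Then the sequence $\{(\mathbf u^{(k)},\mathbf g^{(k)};\mathbf t^{(k)})\}$ generated by (4) is bounded, so it has a convergent subsequence. Every accumulation point $(\mathbf u^*,\mathbf g^*;\mathbf t^*)$ is a stationary point of (3) in the sense of (5), and also satisfies $\mathbf 0\in\partial F(\mathbf u^*)$.*

*Proof* We have

$$
V_k\ge\inf\Phi-\rho\|\mathbf t^{(k)}\|\,r_k+\rho r_k^2\ge\inf\Phi-\frac\rho4\|\mathbf t^{(k)}\|^2,
$$

so $V_k$ is bounded below by (8). Summing (10) gives $d_k\to0$ and $r_k\to0$. Since $\mathbf u^{(k)}$ and $\mathbf t^{(k)}$ are bounded and $\mathbf g^{(k)}-D\mathbf u^{(k)}\to\mathbf 0$, the whole sequence is bounded.

Let $\mathbf z^*=(\mathbf u^*,\mathbf g^*;\mathbf t^*)$ be the limit along a subsequence. Then $\mathbf g^*=D\mathbf u^*$ and $\|\mathbf g^*\|\ge\epsilon$. By (7) and the definition of $r_k$, the preceding iterates $(\mathbf g^{(k-1)},\mathbf t^{(k-1)})$ tend to $(\mathbf g^*,\mathbf t^*)$ along the same subsequence. For all $\mathbf u$ and all $\mathbf g\neq\mathbf 0$, the scheme (4) gives

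$$
\begin{aligned}
\mathcal L(\mathbf u^{(k)},\mathbf g^{(k-1)};\mathbf t^{(k-1)})&\le\mathcal L(\mathbf u,\mathbf g^{(k-1)};\mathbf t^{(k-1)}),\\
\mathcal L(\mathbf u^{(k)},\mathbf g^{(k)};\mathbf t^{(k-1)})&\le\mathcal L(\mathbf u^{(k)},\mathbf g;\mathbf t^{(k-1)}).
\end{aligned}
$$

All terms of $\mathcal L$ other than $\Phi$ are continuous where $\mathbf g\neq\mathbf 0$. We pass to the limit, using lower semicontinuity of $\Phi$ in the first line and cancelling $\Phi(\mathbf u^{(k)})$ in the second. This yields

$$
\mathcal L(\mathbf z^*)\le\mathcal L(\mathbf u,\mathbf g^*;\mathbf t^*),\qquad
\mathcal L(\mathbf z^*)\le\mathcal L(\mathbf u^*,\mathbf g;\mathbf t^*). \tag{12}
$$

In particular, $\mathcal L(\mathbf z^*)$ is finite.

Now let $\mathbf z=(\mathbf u,\mathbf g;\mathbf t)$, with $\Phi(\mathbf u)<\infty$ and $\mathbf g\ne\mathbf 0$. The only terms of $\mathcal L$ that couple $\mathbf u$ with $\mathbf g$ are $\|D\mathbf u\|_1/\|\mathbf g\|$ and $-\rho\langle D\mathbf u,\mathbf g\rangle$. Therefore

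$$
\begin{aligned}
&\mathcal L(\mathbf z)+\mathcal L(\mathbf z^*)-\mathcal L(\mathbf u,\mathbf g^*;\mathbf t^*)-\mathcal L(\mathbf u^*,\mathbf g;\mathbf t^*)\\
&\quad=\big(\|D\mathbf u\|_1-\|D\mathbf u^*\|_1\big)\Big(\frac1{\|\mathbf g\|}-\frac1{\|\mathbf g^*\|}\Big)
-\rho\langle D\mathbf u-D\mathbf u^*,\mathbf g-\mathbf g^*\rangle
+\rho\langle\mathbf t-\mathbf t^*,D\mathbf u-\mathbf g\rangle.
\end{aligned}
$$

Each term on the right is a product of two factors that vanish at $\mathbf z^*$ and are Lipschitz near it. Together with (12), this gives a constant $c$ such that

$$
\mathcal L(\mathbf z)\ge\mathcal L(\mathbf z^*)-c\|\mathbf z-\mathbf z^*\|^2\qquad\text{for all }\mathbf z\text{ near }\mathbf z^*, \tag{13}
$$

the case $\Phi(\mathbf u)=\infty$ being trivial. By (2), $\mathbf 0\in\partial\mathcal L(\mathbf z^*)$.

Finally, $\mathcal L(\mathbf u,D\mathbf u;\mathbf t^*)=E(\mathbf u,D\mathbf u)=F(\mathbf u)$. Restricting (13) to $\mathbf g=D\mathbf u$ and $\mathbf t=\mathbf t^*$ thus gives a bound of the same form for $E+\delta_{\mathcal C}$ and for $F$. Applying (2) to these functions completes the proof. $\square$

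**Remark 1** Theorem 1 contains [5, Theorem 1], with stationarity read as explained in Sect. 3. As in [5], the required size of $\rho$ depends on the constant $\epsilon$ in (A3), and (A3) remains a hypothesis on the iterates. With $M=2N(t_2-t_1)$, the threshold (6) does not otherwise involve $A$, $\mathbf f$, or $\beta$. Zero counts are allowed, whereas the Hessian bound in [5] uses $\min_if_i>0$.

**Remark 2** Theorem 1 remains true, under the same hypotheses, if the $\mathbf u$-step achieves only $\psi(\mathbf u^{(k+1)})\le\min\psi+\eta_k$, where $\eta_k\ge0$ and $\sum_k\eta_k<\infty$. Lemma 1 is unaffected. Taking $\theta=\frac14$ in (11) gives $\psi(\mathbf u^{(k+1)})\le\psi(\mathbf u^{(k)})-\frac{3\rho}8d_k^2+4\eta_k$, so (10) becomes

$$
V_{k+1}\le V_k-\frac{\rho}{24}d_k^2-\frac\rho6r_k^2+4\eta_k.
$$

Hence $d_k,r_k\to0$ as before, and the errors disappear in the limit (12). For least-squares data, inexact steps were considered in [3, Theorems 4.7 and 4.8].

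## 5 Conclusion

When the denominators are bounded below by $\epsilon$ and the penalty is at least the threshold (6), subsequential convergence of the Poissonian $L_1/L_2$ scheme follows from the recursion $3r_{k+1}\le d_k+r_k$ and one descent inequality. The argument applies to any proper, convex, lower semicontinuous data term restricted to the box. It does not establish (A3), convergence of the whole sequence, or convergence with a fixed number of inner iterations, as used in the experiments of [5].
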